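\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Hist}{\mathcal{H}}
\newcommand{\Env}{\mathcal{M}}
\newcommand{\Det}{\mathcal{D}}
\newcommand{\Rew}{\mathcal{R}}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\Obs}{\mathcal{O}}

\title{Drawing the reward function first:\\
a short path from unriggable to uninfluenceable learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that learns its reward function while acting may be able to affect what it learns.
Its learning process is `unriggable' if no policy can shift the expected reward function, and `uninfluenceable' if the process is Bayesian inference about the environment.
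Armstrong, Leike, Orseau and Legg proved that every unriggable process agrees in expectation with one that is uninfluenceable for an observationally equivalent prior on deterministic environments.
We give a short proof of their theorem, in which the reward function is drawn first and the environment is drawn to match it.
One telescoping product replaces the original inductive construction and its marginalisation arguments.
The proof also shows that a process whose reward functions are affinely independent need not be altered at all: changing the prior is enough.
\end{abstract}

\section{Introduction}

A reinforcement learning agent needs a reward function, and good ones are hard to write by hand.
They can instead be learnt from demonstrations or from human feedback \citep{ng2000,christiano2017}.
But an agent that acts while this learning is under way can gain by tampering with its teacher \citep{everitt2021}.

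\citet{armstrong2020} formalised two conditions that limit such tampering.
A learning process is \emph{uninfluenceable} when the environment settles the reward function and the agent only gathers evidence about it.
It is \emph{unriggable} when all policies lead to the same reward function on average.
The first condition implies the second, and their main theorem is a converse, up to a change of prior and equality in expectation.

Their proof \citep[Appendix~C]{armstrong2020} is the only earlier one we know of.
It builds a prior by induction through a sequence of truncated environment classes, and checks its transition probabilities in a separate lemma.
It then gives each environment a sum of reward increments, and computes with the posterior to show that the increments from untaken action sequences cancel.

This paper reverses the order of construction.
We read the expected reward function as a belief about a hidden reward function, draw that hidden function, and only then draw the environment.
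The transition probabilities and uninfluenceability now follow from the same identity, one by summing it and the other by dividing it.
There are no truncated environments, and no increments to cancel.

The ingredients are classical.
Recovering signals from prescribed beliefs is the splitting lemma of \citet{aumann1995}; see also \citet{kamenica2011} and, for several periods, \citet{ely2015}.
The reweighting involved is the $h$-transform of \citet{doob1957}, and \citet[Section~4]{armstrong2017} use the same kind of reweighting, by an unriggable event, to model disbelief.
Making all random choices in advance goes back to \citet{kuhn1953}, and was applied to environments by \citet{armstrong2018} and in the original proof.
Our contribution is to see that, in barycentric coordinates, these ideas give the whole theorem at once.
No result from these works is assumed.

Section~\ref{sec:main} states the theorem and illustrates the construction.
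The complete proof is in Appendix~\ref{app:proof}.

\section{Notation and formalism}

We use the setting of \citet{armstrong2020}.
Fix finite sets $\Act$ of actions and $\Obs$ of observations, and a horizon $n$.
A history is a sequence $h=a_1o_1\ldots a_mo_m$ with $0\le m\le n$, and $h^i$ is its prefix $a_1o_1\ldots a_io_i$.
The empty history is $h_0$.
Histories with $m=n$ are \emph{complete}; they are written $h_n$ and form the set $\Hist_n$.

A policy $\pi$ assigns a distribution over actions to each incomplete history.
An environment $\mu$ assigns a distribution $P(o\mid ha,\mu)$ over observations to each incomplete history $h$ and action $a$.
For a prior $\xi$ on a set $\Env$ of environments, put
\[
P(h\mid\mu)=\prod_{i=1}^m P(o_i\mid h^{i-1}a_i,\mu),
\qquad
P(h\mid\xi)=\sum_{\mu\in\Env}P(\mu\mid\xi)P(h\mid\mu).
\]
Call $h$ \emph{possible} if $P(h\mid\xi)>0$.
At such a history the posterior and the transition probabilities are
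\begin{equation}\label{eq:bayes}
P(\mu\mid h,\xi)=\frac{P(\mu\mid\xi)P(h\mid\mu)}{P(h\mid\xi)},
\qquad
P(o\mid ha,\xi)=\frac{P(hao\mid\xi)}{P(h\mid\xi)}.
\end{equation}
Neither is defined at an impossible history, so conditions involving them refer to possible histories.

A deterministic environment is a table, with one entry $\mu(ha)\in\Obs$ for each incomplete $h$ and each $a$.
Let $\Det$ be the finite set of all such tables.
We say that $\mu\in\Det$ \emph{fits} $h$ if $\mu(h^{i-1}a_i)=o_i$ for $1\le i\le m$.
This is a condition on $m$ distinct entries, and $P(h\mid\mu)$ is $1$ when it holds and $0$ otherwise.

\subsection{Rewards and how they are learnt}

The reward functions form the finite-dimensional vector space $\Rew=\mathbb{R}^{\Hist_n}$.
A \emph{learning process} $\rho$ attaches to each complete history a finitely supported distribution $P(R\mid h_n,\rho)$ on $\Rew$.
Its expectation is
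\[
e_\rho(h_n)=\sum_{R}P(R\mid h_n,\rho)\,R\ \in\Rew .
\]

\subsection{Running example: asking a parent}\label{sec:example}

We borrow the running example of \citet{armstrong2020}.
Here $n=1$: a child consults either its mother or its father ($\Act=\{M,F\}$), and is told to become a banker or a doctor ($\Obs=\{B,D\}$).
The process $\rho$ selects a reward function $R_B$ on hearing $B$, and a different one, $R_D$, on hearing $D$.
Write $\mu_{xy}$ for the table in which the mother says $x$ and the father says $y$.
Let $\xi_1$ be uniform on $\{\mu_{BB},\mu_{DD}\}$, and let $\xi_2$ be uniform on all four tables.

\section{Uninfluenceable and unriggable processes}

\subsection{Uninfluenceable: Definition}

\begin{definition}[Uninfluenceable]
A process $\rho$ is \emph{uninfluenceable} for $\xi$ if each environment $\mu$ can be given a distribution $P(R\mid\eta,\mu)$ on $\Rew$ so that, for every $R$ and every possible $h_n$,
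\begin{equation}\label{eq:uninf}
P(R\mid h_n,\rho)=\sum_{\mu}P(R\mid\eta,\mu)P(\mu\mid h_n,\xi).
\end{equation}
\end{definition}

\subsection{Unriggable: Definition}

Let $P(h_n\mid h,\pi,\xi)$ be the probability of reaching $h_n$ from $h$, with actions drawn from $\pi$ and observations drawn from the transition probabilities of $\xi$.

\begin{definition}[Unriggable]
A process $\rho$ is \emph{unriggable} for $\xi$ if, at every possible history $h$, all policies $\pi$ give the same value to
\begin{equation}\label{eq:unrig}
\sum_{h_n\in\Hist_n}P(h_n\mid h,\pi,\xi)\,e_\rho(h_n).
\end{equation}
This common value is then written $e_\rho(h)$.
\end{definition}

If \eqref{eq:uninf} holds, then by the tower rule \eqref{eq:unrig} equals $\sum_{\mu,R}P(\mu\mid h,\xi)P(R\mid\eta,\mu)R$, in which $\pi$ does not appear.
So uninfluenceable processes are unriggable.

\subsection{Unriggable but influenceable: Example}

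The child's process is uninfluenceable for $\xi_1$: attach $R_B$ to $\mu_{BB}$ and $R_D$ to $\mu_{DD}$.
For $\xi_2$ it is unriggable, as either question gives the expectation $(R_B+R_D)/2$.
But it is not uninfluenceable for $\xi_2$.
Equation~\eqref{eq:uninf} at $MB$ would force $P(R_B\mid\eta,\mu_{BD})=1$, while at $FD$ it would force $P(R_D\mid\eta,\mu_{BD})=1$.

\section{From unriggable to uninfluenceable}\label{sec:main}

\subsection{Equivalence in expectation}

The following is Theorem~4 of \citet{armstrong2020}.

\begin{restatable}[Unriggable $\rightsquigarrow$ uninfluenceable]{theorem}{maintheorem}\label{thm:main}
Suppose $\rho$ is unriggable for a prior $\xi$ on $\Env$.
Then there are a learning process $\rho'$ and a prior $\xi'$ on the full set $\Det$ of deterministic environments such that:
\begin{itemize}
\item[(i)] $\xi$ and $\xi'$ have the same possible histories and the same transition probabilities;
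\item[(ii)] $e_{\rho'}(h_n)=e_\rho(h_n)$ for every complete history $h_n$;
\item[(iii)] $\rho'$ is uninfluenceable for $\xi'$.
\end{itemize}
\end{restatable}

The idea of the proof in Appendix~\ref{app:proof} is as follows.
A point of a simplex is the same thing as a probability distribution on its vertices.
So once the values of $e_\rho$ are enclosed in a simplex, each $e_\rho(h)$ becomes a belief about which vertex is the true reward function.
Unriggability says that no action changes this belief on average.
That is just what is needed to run Bayes' rule backwards, and find how observations must be distributed given the true vertex.

To illustrate, take the child's process with the prior $\xi_2$, and use the segment from $R_B$ to $R_D$ as the simplex.
The initial belief is even, so we draw $R_B$ or $R_D$ by a fair coin.
Hearing `doctor' from either parent rules out $R_B$; hence, if $R_B$ was drawn, both parents must say `banker'.
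Likewise $R_D$ forces $\mu_{DD}$.
The construction thus returns $\xi'=\xi_1$ and $\rho'=\rho$.

\subsection{Keeping the learning process}

On the same example, the original construction introduces new reward functions such as $\frac32R_B-\frac12R_D$.
Ours avoids this whenever the reward functions in use are already the vertices of a simplex.
Let $\mathrm{im}(\rho)$ be the set of $R$ with $P(R\mid h_n,\rho)>0$ for some $h_n$.

\begin{restatable}[Only the prior changes]{corollary}{keepcorollary}\label{cor:keep}
If $\mathrm{im}(\rho)$ is affinely independent, for instance if it has two elements, then Theorem~\ref{thm:main} holds with $\rho'=\rho$.
\end{restatable}

The hypothesis cannot simply be dropped.
Take $n=1$, a single observation and two actions.
Let one action select $R$ or $R'\neq R$ with equal probability, and let the other select $(R+R')/2$.
This process is unriggable.
But here every posterior equals its prior, so an uninfluenceable process must give the same distribution after both actions.

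\section{Conclusion}

In barycentric coordinates, an unriggable learning process is a belief that is a martingale under every policy.
Such a belief is the posterior of a variable drawn before the agent acts, and this gives the theorem of \citet{armstrong2020}.

Corollary~\ref{cor:keep} also locates the gap between the two conditions.
For affinely independent reward functions, the gap lies entirely in features of the prior that no interaction can reveal, such as what the other parent would have said.

\appendix

\section{Proofs}\label{app:proof}

\maintheorem*

\begin{proof}
\emph{Expectations as beliefs.}
Since $\Rew$ is finite-dimensional, some simplex contains the finitely many points $e_\rho(h_n)$.
Let $S$ be its set of vertices.
By \eqref{eq:unrig}, the simplex also contains $e_\rho(h)$ for each possible $h$.
So whenever $h$ is complete or possible, there is a unique probability vector $(p_R(h))_{R\in S}$ with
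\[
e_\rho(h)=\sum_{R\in S}p_R(h)\,R.
\]
Define $\rho'$, supported on $S$, by $P(R\mid h_n,\rho')=p_R(h_n)$.
This gives (ii).

Let $h$ be possible and incomplete, and let $a$ be any action.
Evaluating \eqref{eq:unrig} with a policy that plays $a$ at $h$ gives
\begin{equation}\label{eq:mart}
e_\rho(h)=\sum_{o:\ hao\text{ possible}}P(o\mid ha,\xi)\,e_\rho(hao).
\end{equation}
By uniqueness of the coefficients, the same equation holds with $p_R$ in place of $e_\rho$.
Put $q_R(h)=P(h\mid\xi)\,p_R(h)$ at possible histories and $q_R(h)=0$ at the others.
Multiplying the equation for $p_R$ by $P(h\mid\xi)$ gives
\begin{equation}\label{eq:flow}
q_R(h)=\sum_{o\in\Obs}q_R(hao).
\end{equation}
This also holds at impossible incomplete $h$, where both sides are zero.

\medskip\noindent
\emph{Drawing the reward function, then the environment.}
Draw $R\in S$ with probability $q_R(h_0)=p_R(h_0)$.
Given $R$, fill in the entries of a table $\mu\in\Det$ independently, setting
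\[
\mu(ha)=o\quad\text{with probability}\quad \frac{q_R(hao)}{q_R(h)}.
\]
These probabilities sum to one by \eqref{eq:flow}.
Where $q_R(h)=0$, use the uniform distribution instead.
For any history $h$, of length $m$, independence gives
\begin{equation}\label{eq:key}
\Pr(R\text{ is drawn and }\mu\text{ fits }h)
=q_R(h_0)\prod_{i=1}^m\frac{q_R(h^i)}{q_R(h^{i-1})}
=q_R(h).
\end{equation}
(If $q_R$ vanishes on a prefix of $h$, the two ends are still equal: the shortest such prefix contributes a zero factor to the probability, and $q_R(h)=0$ by \eqref{eq:flow}.)

\medskip\noindent
\emph{Summing and dividing.}
Let $\xi'$ be the distribution of $\mu$, and let $\eta$ be the conditional distribution of $R$ given $\mu$, chosen arbitrarily when $\mu$ has probability zero.
Then \eqref{eq:key} reads
\[
\sum_{\mu\in\Det}P(R\mid\eta,\mu)\,P(\mu\mid\xi')\,P(h\mid\mu)=q_R(h).
\]
Summing this over $R\in S$ gives $P(h\mid\xi')=P(h\mid\xi)$ for all $h$, and (i) follows by \eqref{eq:bayes}.
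Dividing it by that common value, at a possible $h=h_n$, gives
\[
\sum_{\mu\in\Det}P(R\mid\eta,\mu)\,P(\mu\mid h_n,\xi')=p_R(h_n)=P(R\mid h_n,\rho'),
\]
which is (iii).
\end{proof}

One may prefer to identify tables that fit the same histories, as in the appendix of \citet{armstrong2020}.
The event in \eqref{eq:key} depends on $\mu$ only through its class, so the last step works unchanged with classes in place of tables.

\keepcorollary*

\begin{proof}
Take $S=\mathrm{im}(\rho)$ above.
Uniqueness of the coefficients gives $p_R(h_n)=P(R\mid h_n,\rho)$.
\end{proof}

\section{One prior for all unriggable processes}

The original construction has two features that the theorem does not ask for: its $\xi'$ does not depend on $\rho$, and its $\eta$ is deterministic.
This appendix, which is not needed above, shows that these too can be had without induction.
It keeps the reward increments of \citet{armstrong2020}, but also sums over entries that the table never reaches, so that each term depends on a single entry.

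Let $\xi'$ fill in the entries independently, drawing $\mu(ha)$ from $P(\cdot\mid ha,\xi)$, or uniformly if $h$ is impossible.
Multiplying along $h$ gives $P(h\mid\xi')=P(h\mid\xi)$, and so (i).
Set $e_\rho(h)=0$ at impossible incomplete histories, and let $\eta$ assign to $\mu$ the single reward function
\[
R_\mu=e_\rho(h_0)+\sum_{h,a}\big[e_\rho\big(h\,a\,\mu(ha)\big)-e_\rho(h)\big],
\]
where $h$ runs over all incomplete histories that are possible for $\xi$, and $a$ over $\Act$.
Each bracket has mean zero under $\xi'$, by \eqref{eq:mart}.
Conditioning on a possible $h_n$ fixes the $n$ entries along it, whose brackets add up to $e_\rho(h_n)-e_\rho(h_0)$, and leaves the distribution of every other entry unchanged.
So the posterior mean of $R_\mu$ is $e_\rho(h_n)$.
Let $\rho'$ be the posterior distribution of $R_\mu$ at possible complete histories, and let it equal $\rho$ at the others.
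Then (ii) and (iii) hold.

\end{document}
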